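\documentclass[a4paper,12pt,leqno]{article}

\usepackage[utf8]{inputenc}
\usepackage{natbib,amsmath,amsthm,amssymb,hyperref,palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\Pii}{\boldsymbol{\Pi}^1_2}

\title{Consistent Beliefs with Mutually Singular Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Beliefs are called consistent if no zero-sum bet gives every player a positive expected gain at every state. Consistency implies a common prior on finite state spaces, and a possibly improper one on countable state spaces. \citet{HP25} argued that in general it should not be identified with a prior. We examine this thesis for finitely many players, standard Borel state spaces, countably additive beliefs and Borel bets.

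There are three results. (1) In an explicit belief subspace of the universal type space, beliefs are consistent although any two $\sigma$-finite priors of different players are mutually singular. This space can be made Polish with continuous beliefs. (2) If a Polish state space with continuous beliefs is $\sigma$-compact, then the players have priors arbitrarily close in total variation if and only if no bet has expected gains bounded below by a positive constant. (3) Consistency is $\Pii$-hard, even for two players whose beliefs are uniform on at most three states. Hence it is not equivalent to the existence of any witness that ranges over a standard Borel space and is checked by a Borel, or even $\Sig$, condition.

\bigskip

\textit{Keywords:} Type space, Common prior, Consistency of beliefs, Agreeable bet, Borel determinacy
\end{abstract}

\section{Introduction}

The literature has two ways of saying that the beliefs of several players fit together. The epistemic way asks for a common prior, as in \citet{Aumann76}. The behavioural way asks that there be no \textit{agreeable bet}: no zero-sum transfer from which every player expects to gain at every state. We call beliefs with the second property \textit{consistent}. The two conditions are equivalent on finite state spaces \citep{Morris94,Samet98,Feinberg00}, and on compact ones with continuous beliefs \citep{Feinberg00,Heifetz06}.

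The equivalence fails without compactness \citep{Feinberg00}, and the usual response has been to widen the notion of a prior. On countable spaces, consistent beliefs have a common prior that may be improper \citep{Hellman14}, and \citet{LS14} match three levels of belief consistency with three no-trade conditions. On arbitrary spaces, a finitely additive common prior exists exactly when there is no agreeable bet with gains bounded away from zero \citep{HP22}.

\citet{HP25} proposed a different response, which is to stop reading consistency as the existence of a distribution. They study \textit{strong} consistency, the absence of bets with non-negative and somewhere positive expected gains. They give two type spaces with the same set of common priors, only one of which is strongly consistent. Both spaces do have a common prior, and both use a $\sigma$-field that is not countably generated. This leaves two questions about consistency itself. Can beliefs on an ordinary state space be consistent when the players' priors have nothing in common? And could some richer object, built from countably additive probabilities, always take the place of the common prior?

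Our first result answers the first question (Theorem \ref{thm:singular}). Nature draws an infinite sequence of winners from the set of players. It is commonly believed that each player's probability of winning round $m$ herself tends to one as $m$ grows, and the belief hierarchies are otherwise unrestricted. Any two priors of different players, proper or improper, are then mutually singular. Nevertheless, under every Borel transfer some type of some player is certain that she receives nothing positive. This is so even if the transfer is unbounded and depends on everybody's entire hierarchy. On a suitable subspace there is not even a continuous bet with non-negative and somewhere positive gains (Corollary \ref{cor:strong}).

The second result shows where such examples cannot occur (Theorem \ref{thm:sigma}). Suppose that the state space is Polish and $\sigma$-compact, and that beliefs are continuous. Then either some agreeable bet has gains bounded away from zero, or the players have priors arbitrarily close to each other. This covers the compact, countable and Euclidean models at once. By the first result, the statement is false without $\sigma$-compactness.

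The third result answers the second question negatively (Theorem \ref{thm:hard} and Corollary \ref{cor:witness}). A characterisation in the style of a common prior says that beliefs are consistent if and only if there exists an object passing a test. We show that no such characterisation holds if the objects range over a standard Borel space and the test is $\Sig$. This excludes distributions, improper priors, sequences of approximate priors, countable lexicographic systems and closed sets of distributions. It already applies to two players whose beliefs are uniform on at most three states.

Two restrictions should be kept in mind. Bets are Borel measurable, and an agreeable bet is one contract that must suit all types in the space. Both are standard conventions, and Example \ref{ex:rain} shows that both matter.

The methods come from descriptive set theory, which has also been applied to type spaces by \citet{HL17} and \citet{Zoble26}. Our use of determinacy, including the rule that the player with the earliest violation loses, adapts the method of \citet{Marks16}. With that method \citet[Theorem 1.7]{CJMST20} found a group action that has a finitely additive invariant Borel probability but no countably additive one. This is the closest earlier result. Read as a type space, their action still has improper common priors, namely the counting measures on orbits. The use of slow convergence in probability to defeat Borel separation goes back to \citet{Blackwell80}; see also \citet{MPW83}. In that problem the separating function does not see the measure, whereas a bet may depend on the players' types. The passage from one example to $\Pii$-hardness follows the scheme of \citet{TV21}, which \citet{BCGGRV24} combined with determinacy for graph colourings.

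\subsection{Outline of the Paper}

Section \ref{sec:main} gives the model and the three results. Section \ref{sec:ex} discusses two examples, the second of which supplies the finite-support case of the third result. Section \ref{sec:con} concludes. Appendix \ref{app:notions} states the standard theorems that we use, and Appendix \ref{app:diag} contains the diagonal argument behind the third result.

\section{Main results}\label{sec:main}

The set of players is $N=\{1,\ldots,n\}$ with $n\geq 2$, and $\N=\{1,2,\ldots\}$.

\begin{definition}
A \emph{type space} is a nonempty standard Borel space $\Omega$ with Borel maps $t_i\colon\Omega\to\Delta(\Omega)$, $i\in N$, such that
\[
t_i\bigl(\omega,\{\omega'\colon t_i(\omega')=t_i(\omega)\}\bigr)=1\qquad\text{for all } i \text{ and }\omega .
\]
It is \emph{continuous} if $\Omega$ is Polish and the maps $t_i$ are weakly continuous. A Borel set $Y\subseteq\Omega$ is a \emph{belief subspace} if $t_i(\omega,Y)=1$ for all $i$ and all $\omega\in Y$.
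\end{definition}

This is a special case of the model of \citet{HP25}, with the knowledge $\sigma$-field $\mathcal M_i$ generated by $t_i$. We write $\E_ig(\omega)=\int g\dd t_i(\omega)$. If $h$ is $\mathcal M_i$-measurable, then $\E_i(hg)=h\,\E_ig$.

\begin{definition}
A \emph{prior} of player $i$ is a nonzero $\sigma$-finite measure $\mu$ such that $\mu(A)=\int t_i(\cdot,A)\dd\mu$ for every Borel set $A$. It is \emph{proper} if $\mu(\Omega)=1$.
\end{definition}

Every mixture $\int t_i\dd\lambda$ with $\lambda\in\Delta(\Omega)$ is a proper prior of player $i$.

\begin{definition}
A \emph{bet} is a family $f=(f_i)_{i\in N}$ of bounded Borel functions with $\sum_if_i=0$. Its \emph{gains} are the functions $\E_if_i$. The bet is
\begin{itemize}
\item \emph{acceptable} if all gains are non-negative and one is positive somewhere,
\item \emph{agreeable} if all gains are positive everywhere,
\item \emph{uniformly agreeable} if all gains are everywhere at least some $c>0$.
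\end{itemize}
\end{definition}

\begin{definition}
A type space is \emph{consistent} if it has no agreeable bet. It is \emph{firmly consistent} if, whenever Borel sets $A_1,\ldots,A_n$ cover $\Omega$, there are $i$ and $\omega$ with $t_i(\omega,A_i)=1$.
\end{definition}

If $f_1,\ldots,f_n$ are Borel functions with sum zero, bounded or not, then the sets $\{f_i\leq0\}$ cover $\Omega$. So under firm consistency some type is certain that she receives nothing positive. This implies consistency, and it does so regardless of attitudes to risk.

\subsection{Singular priors}

Let $S=N^\N$. We read $s_m=i$ as saying that player $i$ wins round $m$, and we write $s^k=(s_1,\ldots,s_k)$.

\begin{lemma}\label{lem:singular}
Suppose that a type space carries a Borel map $s\colon\Omega\to S$ such that $t_i(\omega,\{s_m=i\})\to1$ as $m\to\infty$, for all $i$ and $\omega$. Then any two priors of different players are mutually singular.
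\end{lemma}

\begin{proof}
Let $\mu$ be a prior of player $i$. Choose a $\mu$-integrable Borel function $g$ with $0<g\leq1$, and put $h=\E_ig$. Then $h$ is positive, $\mathcal M_i$-measurable and $\mu$-integrable, and
\[
\int t_i(\cdot,A)\,h\dd\mu=\int\E_i(h1_A)\dd\mu=\int_Ah\dd\mu .
\]
So $h\mu$, once normalised, is a proper prior with the same null sets as $\mu$. It therefore suffices to consider proper priors $\mu_i,\mu_j$ of players $i\neq j$.

By bounded convergence, $\mu_i(s_m\neq i)+\mu_j(s_m\neq j)\to0$. Choose a subsequence along which these numbers are summable. By the Borel--Cantelli lemma, along this subsequence $s_m$ is eventually $i$ almost surely under $\mu_i$, and eventually $j$ almost surely under $\mu_j$.
\end{proof}

We use the universal type space of \citet{MZ85} over $S$, in coordinates where each level of a hierarchy involves only finitely many rounds. Let $H_i^0$ be a singleton, and let
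\[
H_i^{k+1}=\Delta(N^k\times H_{-i}^k),\qquad\text{where } H^k_{-i}=\prod_{j\neq i}H_j^k .
\]
Define $p_i^{k+1}\colon H_i^{k+1}\to H_i^k$ as follows. The map $p_i^1$ is constant. For $k\geq1$, the map $p_i^{k+1}$ takes a measure to its image under $(s^k,h_{-i})\mapsto(s^{k-1},p^k_{-i}(h_{-i}))$. By induction these are continuous surjections between compact metrisable spaces.

Let $\Theta_i$ be the compact space of sequences $\theta_i=(\theta_i^k)_{k\geq0}$ with $p_i^{k+1}(\theta_i^{k+1})=\theta_i^k$ for all $k$, and let $\Theta=\prod_i\Theta_i$. By Kolmogorov's extension theorem, each $\theta_i$ determines a unique $\beta_i(\theta_i)\in\Delta(S\times\Theta_{-i})$ under which $(s^k,\theta_{-i}^k)$ has law $\theta_i^{k+1}$ for every $k$. The map $\beta_i$ is continuous. Thus $S\times\Theta$ is a type space, in which the belief of type $\theta_i$ is $\delta_{\theta_i}\otimes\beta_i(\theta_i)$.

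Call $\theta_i$ \emph{confident} if $\beta_i(\theta_i)(s_m=i)\to1$. Let $C_i^0$ be the set of confident types, and put
\[
C_i^{m+1}=\{\theta_i\in C_i^0\colon\beta_i(\theta_i)(S\times C_{-i}^m)=1\},\qquad
\Omega^\ast=S\times\prod_{i\in N}\bigcap_{m\geq0}C_i^m .
\]
The sets $C_i^m$ are Borel and decrease in $m$, and $\Omega^\ast$ is a belief subspace. In words, $\Omega^\ast$ is the event that all players are confident and that this is commonly believed.

\begin{lemma}\label{lem:game}
If Borel sets $F_1,\ldots,F_n$ cover $S\times\Theta$, then some player $i$ has a confident type whose belief gives $F_i$ probability one.
\end{lemma}

\begin{proof}
Consider the following game of perfect information. In stage $k=1,2,\ldots$ the players move in the order $1,\ldots,n$. Player $j$ announces some $\theta_j^k\in H_j^k$ with $p_j^k(\theta_j^k)=\theta_j^{k-1}$, and appends a nonempty finite word over $N$ to a common string. A play produces an outcome $(s,\theta)\in S\times\Theta$, where $s$ is the final string. The outcome depends continuously on the play when moves carry the discrete topology.

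For each $i$, let the other players act as one opponent, who wins if the outcome lies in $F_i$. This two-person game is determined by Martin's theorem. If every player $i$ had a strategy keeping the outcome out of $F_i$, then playing these strategies together would give an outcome in none of the sets. Hence, for some $i$, the opponent has a strategy $\sigma$ forcing the outcome into $F_i$.

We construct a random play that follows $\sigma$. Let $\xi_1,\xi_2,\ldots$ be independent, with $\xi_k$ uniform on $\{1,\ldots,2^k\}$. The position just before the $k$th move of player $i$ will be a function of $\xi_1,\ldots,\xi_{k-1}$. It thus takes finitely many values, and no measurability of $\sigma$ is needed.

That position determines $s^{k-1}$ and $\theta_{-i}^{k-1}$. At her $k$th move, player $i$ announces
\begin{equation}\label{eq:law}
\theta_i^k=\text{the law of }(s^{k-1},\theta_{-i}^{k-1}).
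\end{equation}
This is the unconditional law, so the announcement is not random. It is legal, since for $k\geq2$ its image under $p_i^k$ is the law of $(s^{k-2},\theta_{-i}^{k-2})$, which is $\theta_i^{k-1}$.

She also appends the letter $i$ a random number of times. By the \emph{$k$th reply} we mean the letters that $\sigma$ writes between her $k$th and $(k+1)$th moves. Given the current position and the announcement \eqref{eq:law}, let $\rho(\ell)$ be the length of this reply if she writes $\ell$ letters. Put $\ell_1=1$ and $\ell_{a+1}=\ell_a+\rho(\ell_a)$. The replies to $\ell_1,\ldots,\ell_{2^k}$ then occupy pairwise disjoint intervals of coordinates of $s$. She writes $\ell_{\xi_k}$ letters. This completes the recursion.

Let $\varepsilon_{k,m}$ be the probability that coordinate $m$ belongs to the $k$th reply. By disjointness, $\varepsilon_{k,m}\leq2^{-k}$. For fixed $k$ the reply has finitely many possible locations, so $\varepsilon_{k,m}=0$ for large $m$. For every $m$ beyond the letters written before the first move of player $i$,
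\[
\Pr(s_m\neq i)\leq\sum_k\varepsilon_{k,m},
\]
and the right-hand side tends to zero by dominated convergence.

The announcements form a fixed type $\theta_i$. By \eqref{eq:law}, $\beta_i(\theta_i)$ is the law of $(s,\theta_{-i})$. So $\theta_i$ is confident, and its belief is the law of the outcome. The outcome always lies in $F_i$.
\end{proof}

\begin{theorem}\label{thm:singular}
The type space $\Omega^\ast$ is firmly consistent, and any two priors of different players on it are mutually singular. It has a Polish topology, with the same Borel sets, in which it is a continuous type space.
\end{theorem}

\begin{proof}
Let Borel sets $A_1,\ldots,A_n\subseteq\Omega^\ast$ cover $\Omega^\ast$. Let $d_i(\theta_i)$ be the least $m$ with $\theta_i\notin C_i^m$, or $\infty$ if there is none. The Borel sets
\[
F_i=A_i\cup\{(s,\theta)\colon d_i(\theta_i)<\infty\text{ and }d_i(\theta_i)\leq d_j(\theta_j)\text{ for all }j\}
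\]
cover $S\times\Theta$. Take $i$ and $\theta_i$ from Lemma \ref{lem:game}.

Suppose that $d=d_i(\theta_i)$ is finite. Since $\theta_i$ is confident, $d\geq1$. No state with this type belongs to $A_i$. Hence, $\beta_i(\theta_i)$-almost surely, $d_j(\theta_j)\geq d$ for all $j\neq i$, that is, $\theta_{-i}\in C_{-i}^{d-1}$. But then $\theta_i\in C_i^d$, a contradiction.

So $d_i(\theta_i)=\infty$, and the belief of $\theta_i$ gives $A_i$ probability one. In particular, $\theta_i$ occurs at a state of $\Omega^\ast$. Thus $\Omega^\ast$ is nonempty and firmly consistent. The other two claims follow from Lemmas \ref{lem:singular} and \ref{lem:topology}.
\end{proof}

In words, the players have no common prior, no improper common prior and no approximate common prior, and still they cannot agree on a bet.

A common prior with full topological support has a further consequence: a bet with non-negative gains has zero gains on a dense set. Singular priors are compatible with this too.

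\begin{corollary}\label{cor:strong}
There is a continuous type space in which any two priors of different players are mutually singular, and every bet with non-negative gains has all its gains equal to zero on a dense set of states. In particular, no continuous bet is acceptable.
\end{corollary}

\begin{proof}
Give $\Omega^\ast$ the topology of Theorem \ref{thm:singular}. Call a bet \emph{safe} if its gains are non-negative. Call an open set \emph{profitable} if the total gain $\sum_j\E_jf_j$ of some safe bet is positive on it. The union $O^\ast$ of all profitable sets is a countable union of such sets. Summing scaled bets gives a safe bet $f^\ast$ whose total gain $G$ is positive on $O^\ast$.

The bet $f_i'=f_i^\ast-\E_if_i^\ast+G/n$ has gains $\E_iG/n$. It is safe, and the gain of player $i$ is positive on the open set $\{t_i(\cdot,O^\ast)>0\}$. That set is therefore contained in $O^\ast$, so $Z=\Omega^\ast\setminus O^\ast$ is a closed belief subspace. It is nonempty, since otherwise $f'$ would be agreeable. Priors on $Z$ are priors on $\Omega^\ast$, so they are singular as required.

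Let $h$ be a safe bet on $Z$ with positive total gain on $O\cap Z$, where $O$ is open. Extend $h$ by zero. A belief $t_i(\omega)$ that gives $Z$ positive probability equals $t_i(\omega')$ for some $\omega'\in Z$, so the extension is safe. Then $h+f^\ast$ shows that $O$ is profitable, and hence $O\cap Z=\emptyset$. This proves the density claim for $Z$. The last claim follows because a continuous bet has continuous gains.
\end{proof}

Continuity cannot be dropped from the last claim, because singular priors always allow an acceptable Borel bet. To see this, fix a belief $\mu$ of player $1$ and let $K=\{t_1=\mu\}$. If all beliefs of player $2$ give $K$ probability zero, let $2$ pay $1$ a unit on $K$. Otherwise, by singularity, some belief of player $2$ gives positive probability to a $\mu$-null subset of $K$, and we let $1$ pay $2$ a unit on that subset.

\subsection{Approximate common priors}

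In $\Omega^\ast$, every type eventually likes the bet on round $k$. We now ask when a sequence of this kind can be merged into a single bet.

\begin{definition}
A \emph{disagreement sequence} with margin $c>0$ is a sequence of bets $f^k$ with $|f_i^k|\leq1$ such that, for every $i$ and $\omega$, we have $\E_if_i^k(\omega)>c$ for all large $k$.
\end{definition}

Fix such a sequence. For $k,L\in\N$ define
\[
B_i^0(k,L)=\{\E_if_i^k>c\},\qquad
B_i^{m+1}(k,L)=B_i^0(k,L)\cap\{t_i(\cdot,B^m(k,L))>1-1/L\},
\]
where $B^m(k,L)=\bigcap_jB_j^m(k,L)$. The sets $B_i^m(k,L)$ belong to $\mathcal M_i$ and decrease in $m$. By induction on $m$ and bounded convergence, each state lies in $B^m(k,L)$ for all large $k$.

Fix positive integers $L_l$ with $\sum_l1/L_l\leq c/8$, and define finite Borel functions
\[
r_l(\omega)=\min\{K\in\N\colon\omega\in B^{L_l}(k,L_l)\text{ for all }k\geq K\}.
\]

\begin{lemma}\label{lem:patch}
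There are bets $g^y$, $y\in\N^\N$, bounded by $1$ and jointly Borel in $(y,\omega)$, with the following property. If $r_l(\omega)\leq y(l)$ for at least one $l$, then $\E_ig_i^y(\omega)\geq c/2$ for every $i$.
\end{lemma}

\begin{proof}
We average the bets with slowly varying weights, a device familiar from the theory of amenability. Put
\[
\varphi_{i,l}=\frac1{L_l}\sum_{m=0}^{L_l-1}1_{B_i^m(y(l),L_l)},\qquad\psi_l=\min_j\varphi_{j,l}.
\]
The function $\varphi_{i,l}$ is $\mathcal M_i$-measurable, and we claim that
\begin{equation}\label{eq:slow}
\E_i|\varphi_{i,l}-\psi_l|\leq2/L_l .
\end{equation}
Let $\varphi_{i,l}(\omega)=a/L_l$. The claim at $\omega$ is clear if $a\leq1$. If $a\geq2$, then $\omega\in B_i^{a-1}$, so $t_i(\omega,B^{a-2})>1-1/L_l$. On $B^{a-2}$ we have $\psi_l\geq(a-1)/L_l$. This proves \eqref{eq:slow}.

For $u\in[0,1]^\N$ let $w_l(u)=u_l\prod_{m<l}(1-u_m)$. If $U_1,U_2,\ldots$ are independent and uniform on $[0,1]$, then $w_l(u)$ is the probability that $l$ is the first index with $U_l\leq u_l$. Hence $\sum_lw_l(u)\leq1$, with equality if some $u_l=1$. Using the same variables for $u$ and $u'$ gives
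\begin{equation}\label{eq:couple}
\sum_l|w_l(u)-w_l(u')|\leq2\sum_l|u_l-u_l'| .
\end{equation}

Write $\psi=(\psi_l)_l$ and $\varphi_i=(\varphi_{i,l})_l$, and define $g^y=\sum_lw_l(\psi)f^{y(l)}$. All players have the same weights, so this is a bet. It is bounded by $1$ and jointly Borel. By \eqref{eq:slow} and \eqref{eq:couple},
\[
\E_ig_i^y\geq\sum_lw_l(\varphi_i)\,\E_if_i^{y(l)}-\sum_l\frac4{L_l}\geq c\sum_lw_l(\varphi_i)-\frac c2 .
\]
The second inequality holds because $w_l(\varphi_i)$ vanishes outside $B_i^0(y(l),L_l)$. If $r_l(\omega)\leq y(l)$, then $\varphi_{i,l}(\omega)=1$, and the last sum equals one at $\omega$.
\end{proof}

\begin{theorem}\label{thm:sigma}
In a continuous type space whose state space is $\sigma$-compact, exactly one of the following holds:
\begin{itemize}
\item For every $\varepsilon>0$ the players have proper priors $\mu_1,\ldots,\mu_n$ with $\|\mu_i-\mu_j\|\leq\varepsilon$ for all $i,j$.
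\item There is a uniformly agreeable bet.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that a bet bounded by $1$ has gains at least $c>0$. For any proper priors,
\[
nc\leq\sum_i\int f_i\dd\mu_i=\sum_i\int f_i\dd(\mu_i-\mu_1)\leq\sum_i\|\mu_i-\mu_1\| .
\]
So the two statements exclude each other.

Now suppose that the first statement fails for some $\varepsilon>0$. By $\sigma$-compactness, continuity and Prokhorov's theorem, there are nonempty compact sets $K_1\subseteq K_2\subseteq\cdots$ covering $\Omega$ such that
\begin{equation}\label{eq:tight}
t_i(\omega,K_{k+1})>1-1/k\qquad\text{for all }i\text{ and all }\omega\in K_k .
\end{equation}

Fix $k$. For $\lambda\in\Delta(K_k)^N$ and a continuous bet $f$ bounded by $1$, let $\Phi(\lambda,f)=\sum_i\int\E_if_i\dd\lambda_i$. Given $\lambda$, two of the priors $\mu_i=\int t_i\dd\lambda_i$ are more than $\varepsilon$ apart. A continuous bet between these two players therefore gives $\Phi(\lambda,f)>\varepsilon$. By the minimax theorem, a single $f$ satisfies $\min_\lambda\Phi(\lambda,f)>\varepsilon$. That is, the numbers $b_i=\min_{K_k}\E_if_i$ have sum greater than $\varepsilon$. Put
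\[
f_i^k=\frac13\Bigl(f_i-b_i+\frac1n\sum_jb_j\Bigr).
\]
This bet is bounded by $1$, and its gains exceed $c=\varepsilon/(3n)$ on $K_k$. So $(f^k)$ is a disagreement sequence.

Induction on $m$, using \eqref{eq:tight}, shows that $K_a\subseteq B^m(k,L)$ whenever $a\geq L$ and $k\geq a+m$. Hence $r_l\leq2L_l$ on $K_{L_l}$. These sets cover $\Omega$, because $L_l\to\infty$. Lemma \ref{lem:patch} with $y(l)=2L_l$ gives a uniformly agreeable bet.
\end{proof}

If $\Omega$ is compact, each player's proper priors form a weakly compact set, and the first statement amounts to a common prior. In the continuous type space of Theorem \ref{thm:singular}, both statements fail.

\subsection{Witnesses}

A \emph{Borel family} of type spaces is a type space with a Borel map onto $\N^\N$ whose fibres $\Omega_p$ are belief subspaces. The classes $\Sig$ and $\Pii$ are recalled in Appendix \ref{app:notions}.

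\begin{theorem}\label{thm:hard}
For every $\Pii$ set $Q\subseteq\N^\N$ there is a Borel family such that $\Omega_p$ is firmly consistent if $p\in Q$, and has a uniformly agreeable bet if $p\notin Q$. The family can be chosen to be of either of the following kinds:
\begin{enumerate}
\item[(a)] The number $n\geq2$ of players is arbitrary, and in every $\Omega_p$ any two priors of different players are mutually singular.
\item[(b)] There are two players, and every belief is uniform on at most three states.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:diag} applies to any firmly consistent type space $X$ with a disagreement sequence. It gives belief subspaces $Y_p\subseteq\N^\N\times X$ with the required dichotomy, except that $Y_p$ may be empty for $p\notin Q$. For (a), take $X=\Omega^\ast$ and $f_i^k=1_{\{s_k=i\}}-1/n$, with margin $1/4$. For (b), take the space of Example \ref{ex:three}.

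Let $\Omega_p$ be the disjoint union of $Y_p$ and the $n$-state space in which each player $i$ is always certain of state $i$. The added space has a uniformly agreeable bet, so both sides of the dichotomy are preserved. Property (b) is clear. For (a), let $s=(i,i,\ldots)$ at the added state $i$ and apply Lemma \ref{lem:singular}.
\end{proof}

\begin{corollary}\label{cor:witness}
For each of the kinds (a) and (b) there is a Borel family of that kind with the following property. There is no standard Borel space $W$ and $\Sig$ set $V\subseteq\N^\N\times W$ such that, for all $p$,
\[
\Omega_p\text{ is consistent}\iff(p,w)\in V\text{ for some }w\in W .
\]
The same holds with firm consistency, or the absence of uniformly agreeable bets, in place of consistency.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:hard} to a $\Pii$ set $Q$ that is not $\Sig$. In all three readings the left-hand side defines $Q$, while the right-hand side defines a $\Sig$ set.
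\end{proof}

Here $W$ is the set of candidate witnesses and $V$ is the test that a witness must pass. A candidate may be a probability measure, a sequence of finite measures (and so a $\sigma$-finite measure), or a closed set of probability measures on a Polish space. The test may be any Borel condition, and it may also quantify universally over states or measures. There is no conflict with \citet{HP22}, because the finitely additive probabilities on an infinite standard Borel space are too numerous to form a standard Borel space.

\section{Examples}\label{sec:ex}

Both examples have two players, Anne (player $1$) and Ben (player $2$). The first interprets Theorem \ref{thm:singular} and marks its limits. The second completes the proof of Theorem \ref{thm:hard}.

\begin{example}\label{ex:rain}
Take $\Omega^\ast$ with $n=2$, and let $s_m=1$ mean rain on day $m$. It is commonly believed that Anne's probability of rain on day $m$ tends to one, and that Ben's tends to zero.

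A bet on a fixed distant day is refused by the types whose forecasts converge slowly. A broker who sees both hierarchies might choose the day to suit both players. But then the day depends on Ben's type, and Anne may believe that his type points to exactly those rare days on which she is wrong. Theorem \ref{thm:singular} says that no Borel contract avoids this problem.

Suppose instead that the broker has weights $\lambda_1,\lambda_2\in\Delta(\Omega^\ast)$ and is willing to ignore null sets. The priors $\int t_i\dd\lambda_i$ are carried by disjoint Borel sets $D_1,D_2$. The bet $f_1=1_{D_1}-1_{D_2}=-f_2$ gives player $i$ the gain $1$ at $\lambda_i$-almost every state. So for every weighting there is a bet that almost all types like, although there is none that all types like.

Measurability also matters. Under the continuum hypothesis there is a medial limit \citep{Meyer73}. This is a universally measurable, positive linear extension of the limit that commutes with integrals of uniformly bounded sequences. Applied to the daily bets, it gives a universally measurable zero-sum transfer with positive gains everywhere.
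\end{example}

\begin{example}\label{ex:three}
We construct a firmly consistent type space with a disagreement sequence in which every belief is uniform on at most three states. It is a variant of the spaces in \citet[Lemma 2.1]{Marks16} and \citet[Lemma 1.3]{CJMST20}.

Let $\Gamma=Z_1*Z_2$ be the free product of two groups of order three, with identity $e$. An \emph{$i$-cell} is a coset $\gamma Z_i$. The cells are the vertices of a $3$-regular tree, in which each $\gamma\in\Gamma$ is an edge joining $\gamma Z_1$ to $\gamma Z_2$. Let $S=\{1,2\}^\N$, and let $\Gamma$ act on $S^\Gamma$ by $(\gamma\cdot x)(\gamma')=x(\gamma^{-1}\gamma')$.

An $i$-cell is \emph{good} for $x\in S^\Gamma$ if, for all large $m$, at least two of its three elements $\gamma$ have $x(\gamma)_m=i$. Otherwise it is \emph{bad}. The type space is as follows:
\begin{itemize}
\item $X$ is the invariant Borel set of those $x$ for which all cells are good,
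\item $t_i(x)=\frac13\sum_{a\in Z_i}\delta_{a\cdot x}$, the uniform distribution on the $Z_i$-orbit of $x$.
\end{itemize}
Let $f_i^k(x)=1$ if $x(e)_k=i$, and $f_i^k(x)=-1$ otherwise. At each state the gains are eventually at least $1/3$. So this is a disagreement sequence with margin $1/4$.

We prove firm consistency. Let Borel sets $A_1,A_2\subseteq X$ cover $X$, and write $j=3-i$. Deleting the edge $e$ splits the tree into two sides. Side $i$ contains the vertex $Z_i$, and its edges form the set $\Gamma_i$ of reduced words beginning with an element of $Z_i\setminus\{e\}$. For $x\in S^\Gamma$, let $d_i(x)$ be the least distance from $Z_i$ to a bad cell on side $i$, or $\infty$ if there is none. The Borel sets
\[
F_i=A_i\cup\{x\colon d_i(x)<\infty\text{ and }d_i(x)\leq d_j(x)\}
\]
cover $S^\Gamma$.

Let the players build $x$ in a game. In stage $k$, first player $1$ and then player $2$ appends a nonempty word to $x(e)$. In the same move, player $i$ specifies the letters $x(\gamma)_m$ with $\gamma\in\Gamma_i$ and $|\gamma|+m=k$, where $|\gamma|$ is the reduced length. By determinacy there is an $i$ such that player $j$ has a strategy $\sigma$ forcing the outcome into $F_i$.

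Run three plays against $\sigma$, indexed by $a\in Z_i$, with outcomes $x_a$. Player $i$ makes her $k$th move in each play in turn, and $\sigma$ answers each move at once. She follows two rules.

First, she copies. Each $\gamma\in\Gamma_i$ is uniquely $b\gamma'$ with $b\in Z_i\setminus\{e\}$ and $\gamma'\in\Gamma_j\cup\{e\}$. She sets $x_a(\gamma)_m=x_{ab}(\gamma')_m$. If $|\gamma|+m=k$, then $|\gamma'|+m=k-1$, so the letter to be copied has already been written. Define $x(a\gamma')=x_a(\gamma')$ for $a\in Z_i$ and $\gamma'\in\Gamma_j\cup\{e\}$. The copying rule gives $x_a=a^{-1}\cdot x$ for all $a\in Z_i$.

Second, she appends to $x_a(e)$ only the letter $i$, and enough copies of it to make this string the longest of the three. Each answer of $\sigma$ then occupies coordinates not yet reached in any play. So, apart from possible opening moves of $\sigma$, at each coordinate at most one of the three strings differs from $i$. Thus the cell $Z_i$ is good for $x$.

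Suppose that $x$ has a bad cell. Take one at least distance $d\geq1$ from $Z_i$, and let $a\in Z_i$ be the first edge on the path to it. Translation by $a^{-1}$ fixes the vertex $Z_i$ and sends the edge $a$ to $e$. Hence $d_j(x_a)\leq d-1$ and $d_i(x_a)\geq d$. Also $x_a\notin X$. So $x_a\notin F_i$, contrary to the choice of $\sigma$.

Therefore $x\in X$, and all three outcomes lie in $F_i\cap X=A_i$. This gives $t_i(x,A_i)=1$.
\end{example}

\section{Conclusions}\label{sec:con}

With continuous beliefs on a $\sigma$-compact Polish space, players who have no uniformly agreeable bet have nearly equal priors. On general Polish spaces this inference fails completely, since beliefs can be firmly consistent while priors are singular. Across standard Borel type spaces, no witness from a standard Borel space with a $\Sig$ test can replace the common prior.

For agreeable Borel bets, this turns the thesis of \citet{HP25} into a theorem. A failure to bet need not reflect any underlying agreement. It can also arise because a commonly believed disagreement cannot be written into one Borel contract.

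\appendix

\section{Notions and Notations}\label{app:notions}

Numbered references in this appendix are to \citet{Kechris95}.

For a standard Borel space $X$, $\Delta(X)$ is the standard Borel space of probability measures on $X$. If $X$ is Polish, it carries the weak topology. The norm $\|\nu\|$ of a finite signed measure is the supremum of $\int g\dd\nu$ over Borel $g$ with $|g|\leq1$. On a Polish space, continuous $g$ suffice. Prokhorov's theorem says that a weakly compact set of probability measures on a Polish space is uniformly tight.

We use the minimax theorem of \citet{Sion58} in the following form. If $\Lambda$ is compact and convex, $F$ is convex, and $\Phi\colon\Lambda\times F\to\mathbb R$ is affine and continuous in each variable, then $\sup_F\min_\Lambda\Phi=\min_\Lambda\sup_F\Phi$.

Martin's theorem (\citealp{Martin75}; 20.5) concerns games in which two players move alternately and infinitely often, with a legal move at every position. The set of moves is arbitrary and discrete. If the set of plays won by one player is Borel in the product topology, then one of the players has a winning strategy.

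A subset of a standard Borel space is \emph{analytic} if it is a projection of a Borel set, and \emph{coanalytic} if its complement is analytic. It is $\Sig$ if it is a projection of a coanalytic set, and $\Pii$ if its complement is $\Sig$. Analytic and coanalytic sets are $\Sig$, projections of $\Sig$ sets are $\Sig$, and some $\Pii$ subset of $\N^\N$ is not $\Sig$ (Section 37). If $A\subseteq X\times Y$ is Borel, then $(\mu,x)\mapsto\mu(A_x)$ is Borel (17.25). If $A$ is analytic, then $\{(\mu,x)\colon\mu(A_x)=1\}$ is analytic (29.26).

The Borel subsets of a standard Borel space $Z$ can be coded as follows (35.5). There is a coanalytic set of \emph{codes} in $\N^\N$, and there are an analytic and a coanalytic subset of $\N^\N\times Z$ whose sections agree at every code $x$. Write $P^x$ for this common section. The sets $P^x$ are exactly the Borel subsets of $Z$.

A \emph{tree} is a nonempty set of finite sequences from $\N$ that is closed under initial segments. A \emph{branch} of any set $T$ of finite sequences is a $y\in\N^\N$ all of whose initial segments lie in $T$. Let $A$ be an analytic subset of a finite product of copies of $\N^\N$ and $\{0,1\}^\N$. Then there are trees $U(z)$ such that $z\in A$ exactly when $U(z)$ has a branch, and such that the nodes of length $\ell$ of $U(z)$ depend only on the first $\ell$ coordinates of $z$ (Section 25.A).

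A node of a tree has \emph{rank} $\infty$ if it lies on a branch. Otherwise its rank is the least ordinal exceeding the ranks of all its children, and this ordinal is countable. In either case, a node has rank at least $\alpha$ exactly when, for each $\alpha'<\alpha$, it has a child of rank at least $\alpha'$. By induction, for countable $\alpha$ this is a Borel condition on the tree. The rank of a tree is that of its root.

\begin{lemma}\label{lem:topology}
Every type space has a Polish topology, with the given Borel sets, in which it is continuous.
\end{lemma}

\begin{proof}
Start with any compatible Polish topology $\mathcal T_1$. Given $\mathcal T_m$, choose a countable base $\mathcal B_m$ that is closed under finite unions and contains the earlier bases. By 13.11 there is a finer compatible Polish topology $\mathcal T_{m+1}$ in which $t_i(\cdot,O)$ is continuous for all $i$ and all $O\in\mathcal B_m$. By 13.3 the topology generated by all the $\mathcal T_m$ is Polish and compatible. Each of its open sets $O$ is an increasing union of members of $\bigcup_m\mathcal B_m$, so $t_i(\cdot,O)$ is lower semicontinuous. By the portmanteau theorem, $t_i$ is weakly continuous.
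\end{proof}

\section{Diagonalisation}\label{app:diag}

For a type space $X$, we regard $\N^\N\times X$ as a type space with beliefs $\delta_x\otimes t_i(\omega)$ at $(x,\omega)$, so that the first coordinate is public. The diagonal argument below is a direct version of the one in \citet[Theorem 1.6]{TV21}. Lemma \ref{lem:patch} is what makes it applicable to bets.

\begin{lemma}\label{lem:diag}
Let $X$ be a firmly consistent type space with a disagreement sequence, and let $Q\subseteq\N^\N$ be $\Pii$. There is a Borel set $Y\subseteq\N^\N\times(\N^\N\times X)$ whose sections $Y_p$ are belief subspaces such that:
\begin{itemize}
\item if $p\in Q$, then $Y_p$ is nonempty and firmly consistent,
\item if $p\notin Q$, then $Y_p$ is empty or has a uniformly agreeable bet.
\end{itemize}
\end{lemma}

\begin{proof}
List the finite sequences from $\N$ as $u_1=\emptyset,u_2,\ldots$, each after its proper initial segments. Then $|u_j|<j$. Using this list, identify sets $T$ of finite sequences with points of $\{0,1\}^\N$. Take $c$, $r_l$ and $g^y$ as in Lemma \ref{lem:patch}.

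\medskip
\emph{Step 1: a belief subspace for each $T$.} Let $G_0^T$ be the set of states $\omega$ for which no branch $y$ of $T$ satisfies $y(l)\leq r_l(\omega)$ for all $l$. By K\H{o}nig's lemma, this means that for some $m$ no sequence of length $m$ obeying these bounds has all its initial segments in $T$. So the condition is Borel in $(T,\omega)$. Put
\[
G_{m+1}^T=\{\omega\in G_m^T\colon t_i(\omega,G_m^T)=1\text{ for all }i\},\qquad X^T=\bigcap_mG_m^T .
\]
Then $X^T$ is a belief subspace, and $\{(T,\omega)\colon\omega\in X^T\}$ is Borel. Moreover:
\begin{enumerate}
\item[(i)] If $T$ has no branch, then $X^T=X$.
\item[(ii)] If $y$ is a branch of $T$, then the gains of $g^y$ are at least $c/2$ on $X^T$.
\end{enumerate}
For (ii), note that each $\omega\in X^T$ has $r_l(\omega)<y(l)$ for some $l$.

\medskip
\emph{Step 2: coding covers.} Code the Borel subsets of $N\times\N^\N\times X$. For a code $x$, let $A_i^x=\{\omega\colon(i,x,\omega)\in P^x\}$. Let $D$ be the set of pairs $(T,x)$ such that
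\begin{itemize}
\item $x$ is a code,
\item the sets $A_1^x,\ldots,A_n^x$ cover $X$,
\item $t_i(\omega,A_i^x)<1$ for all $i$ and all $\omega\in X^T$.
\end{itemize}
The set $D$ is coanalytic. To see this, use the coanalytic description of $P^x$ in the second condition and the analytic description in the third. By (i) and the firm consistency of $X$:
\begin{enumerate}
\item[(iii)] If $(T,x)\in D$, then $T$ has a branch.
\end{enumerate}
Choose trees $U(T,x)$ and $R(p,q)$, as in Appendix \ref{app:notions}, such that
\begin{align*}
(T,x)\in D&\iff U(T,x)\text{ has no branch},\\
p\notin Q&\iff R(p,q)\text{ has no branch for some }q\in\N^\N .
\end{align*}

\emph{Step 3: a self-referential tree.} Each $z\in\N^\N$ defines a map $e_z$ on finite sequences that preserves lengths and initial segments: for $j\geq2$, the last entry of $e_z(u_j)$ is $z(j)$. Identify pairs $(q,z)$ with elements of $\N^\N$ coordinatewise, using a bijection between $\N^2$ and $\N$.

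For $p,x\in\N^\N$ define a tree $T=T(p,x)$ by recursion on length. The first $m$ coordinates of $(q,z)$ form a node of $T$ exactly when
\[
u_j\in R(p,q)\ \Longrightarrow\ e_z(u_j)\in U(T,x)\qquad\text{for all }j\leq m .
\]
This condition uses only the first $m$ coordinates of $p,x,q,z$ and of $T$. Those of $T$ concern sequences of length less than $m$. So the recursion is well defined, and $T(p,x)$ is Borel in $(p,x)$. By construction:
\begin{enumerate}
\item[(iv)] The pair $(q,z)$ is a branch of $T=T(p,x)$ exactly when $e_z$ maps $R(p,q)$ into $U(T,x)$.
\end{enumerate}
Define $Y_p=\{(x,\omega)\colon\omega\in X^{T(p,x)}\}$. These sets are belief subspaces, and $Y$ is Borel.

\medskip
\emph{Step 4: the case $p\in Q$.} Suppose that $Y_p$ is empty or not firmly consistent. Then Borel sets $A_i$ cover $Y_p$, and no belief of player $i$ in $Y_p$ gives $A_i$ probability one. Add the complement of $Y_p$ to each $A_i$, so that they cover $\N^\N\times X$. This does not change their probabilities at states of $Y_p$.

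Let $x$ code $\bigcup_i\{i\}\times A_i$, and put $T=T(p,x)$. Then $A_i^x$ is the section of $A_i$ at $x$, so $(T,x)\in D$. Hence $U(T,x)$ has no branch. By (iii) and (iv), some $e_z$ maps some $R(p,q)$ into $U(T,x)$. So $R(p,q)$ has no branch, which contradicts $p\in Q$.

\medskip
\emph{Step 5: the case $p\notin Q$.} Among the $q$ for which $R(p,q)$ has no branch, fix one such that $R=R(p,q)$ has least rank, say $\alpha$. Write $U_x=U(T(p,x),x)$.

We claim that every $U_x$ has rank at least $\alpha$. This is clear if $U_x$ has a branch. Otherwise $(T(p,x),x)\in D$. By (iii) and (iv), some $e_z$ then maps some $R(p,q')$ into $U_x$. The tree $R(p,q')$ has no branch, and its rank is at most that of $U_x$. The minimality of $\alpha$ proves the claim.

Define $z=z_x$ by recursion on $j$. If $u_j$ is a nonempty node of $R$, let $z(j)$ be the least value for which $e_z(u_j)$ is a node of $U_x$ whose rank is at least the rank of $u_j$ in $R$. Such a value exists, because the parent of $u_j$ has already been sent to a node of rank at least its own; for the root this is the claim. In all other cases put $z(j)=1$.

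The ranks in $R$ are fixed countable ordinals, so $x\mapsto z_x$ is Borel. By (iv), $y_x=(q,z_x)$ is a branch of $T(p,x)$. Therefore $(x,\omega)\mapsto g^{y_x}(\omega)$ is a Borel bet bounded by $1$. By (ii), its gains are at least $c/2$ on $Y_p$.
\end{proof}

\end{document}
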